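# High SNR Consistent Compressive Sensing with Unknown Noise Variance: Optimal Rates and Exact Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallummil and Kalyani proved that $l_0$-penalized least squares is high SNR consistent when $\operatorname{spark}(X)$ exceeds twice the sparsity and the penalty is adapted to the known noise variance $\sigma^2$. Later work obtained consistency without knowing $\sigma^2$. This paper determines how small the probability of error can be. A thresholding rule that uses neither $\sigma^2$ nor the sparsity is shown to be consistent, for every matrix, at every signal that is the unique sparsest solution and has fewer nonzero entries than measurements. It can be tuned to beat any rate $\exp(-o(\sigma^{-2}))$, and no consistent procedure guarantees an exponential rate, even with $\sigma^2$ known. We then require that coefficients shrinking with $\sigma$ be resolved, and find the smallest error probability possible without knowledge of $\sigma^2$, up to a factor $1+o(1)$. For $n$ measurements, sparsity bound $K$ and resolution $\sigma^\theta$, it is an explicit constant times $\sigma^{(n-K)(1-\theta)/\theta}$. The optimum is attained in polynomial time whenever basis pursuit recovers all $K$-sparse vectors from noiseless data.

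## I. Introduction

Consider the regression model
$$y=X\beta+w,\qquad w=\sigma z,\qquad z\sim\mathcal N(0,I_n),$$
where $X\in\mathbb R^{n\times p}$ is known and has unit norm columns. A subset selection procedure (SSP) returns an estimate $\hat{\mathcal I}$ of the support $\mathcal I=\operatorname{supp}(\beta)$, whose size is $k^*$. Its probability of error is $PE(\beta,\sigma)=\mathbb P(\hat{\mathcal I}\ne\mathcal I)$. The SSP is *high SNR consistent* at $\beta$ if $PE(\beta,\sigma)\to0$ as $\sigma\to0$ with $X$ fixed. It is *oblivious* if it does not use $\sigma$. Randomized SSPs are allowed throughout.

Consistency alone does not say how quickly $PE$ can fall, or what ignorance of $\sigma$ costs. We answer both questions.

### A. Notations

We write $x=X\beta$ and $\beta_{\min}=\min_{j\in\mathcal I}|\beta_j|$. For $\mathcal J\subseteq\{1,\dots,p\}$, $V_{\mathcal J}$ is the column space of $X_{\mathcal J}$, $P_{\mathcal J}$ is the projection onto it, and $r_{\mathcal J}=\|y-P_{\mathcal J}y\|$. Unmarked norms are Euclidean and $\dagger$ denotes the pseudo inverse. $\operatorname{spark}(X)$ is the least number of linearly dependent columns.

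On $\mathbb R^d$, $\gamma_d$ is the standard Gaussian density and $\chi_d$ is the norm of a standard Gaussian vector. The unit ball has volume $\omega_d$, and $\kappa_d=\omega_d(2\pi)^{-d/2}$. $Q$ is the Gaussian tail function.

We fix $K$ with $1\le K\le\min(n-1,p)$. Signals and candidate supports have size at most $K$. No prior knowledge of the sparsity is needed, since the largest value of $K$ is always allowed.

### B. Prior literature

High SNR consistency was first studied for full rank models [2], [3]. Kallummil and Kalyani [1] extended it to underdetermined models. Their Theorem 1 concerns the $l_0$-penalty SSP, which minimizes $\|y-Xb\|^2+\Gamma_0\sigma^2\|b\|_0$. It gives consistency when
$$\operatorname{spark}(X)>2k^*,\qquad \Gamma_0\to\infty,\qquad \sigma^2\Gamma_0\to0 .$$
They prove similar results for the LASSO and orthogonal matching pursuit (OMP) under the exact recovery condition (ERC). All these SSPs use $\sigma$.

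Consistent oblivious SSPs came later. Residual ratio rules for OMP are consistent under a restricted isometry condition [4], [5]. The criteria EFIC [7] and EBIC$_R$ [8] are consistent under eigenvalue conditions on all submatrices with $2K$ columns. Tardivel and Bogdan [9] showed that suitably thresholded $l_1$ estimates recover the signs of strong signals exactly when noiseless basis pursuit (BP) succeeds. To our knowledge, the best possible decay of $PE$ has not been determined in this setting.

### C. Contributions

We introduce an oblivious SSP called residual margin thresholding (RMT) and strengthen [1, Theorem 1] as follows.

1. **Weaker hypotheses and all possible rates** (Theorems 1 and 2). RMT is consistent whenever $\beta$ is the unique sparsest solution. This allows $k^*$ up to $n-1$ instead of $n/2$. A consistent SSP can guarantee the rate $\rho(\sigma)$ if and only if $\sigma^2\log\rho(\sigma)\to0$, whether or not it knows $\sigma$.
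2. **The exact optimum** (Theorems 3 and 4). Faster decay of $PE$ is paid for by missing weak coefficients. For a prescribed sensitivity to weak coefficients, we find the smallest $PE$ among all oblivious SSPs, including the constant. One RMT rule attains it simultaneously at all signals whose support can be enlarged. This is our main result.
3. **Polynomial complexity** (Theorem 5). The rates hold for a BP based version of RMT whenever noiseless BP recovers $\beta$. This version is exactly optimal when BP recovers all $K$-sparse vectors.

Several ideas are borrowed. Selecting the last accepted set on a path comes from residual ratio thresholding [6]. The separation $\delta$ below is the usual identifiability measure, as in [12]. Ranking BP coefficients follows [9], [10]. Theorem 2 is a high SNR counterpart of the known fact that consistent order estimators have a zero overestimation exponent [11]. The formulation of Corollary 2 is modelled on the diversity–multiplexing trade-off [13].

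### D. Organization

Section II collects preliminaries. Section III treats rates and Section IV the exact optimum. Section V covers BP and OMP, and Section VI works out an example.

## II. Mathematical preliminaries

### A. Qualifiers for the matrix and the signal

For $\mathcal J\neq\emptyset$ and $v\in V_{\mathcal J}$, define the separation
$$\delta_{\mathcal J}(v)=\min\{\operatorname{dist}(v,V_{\mathcal L}):\ \mathcal L\ne\mathcal J,\ |\mathcal L|\le|\mathcal J|\}.$$
It is 1-Lipschitz. Put $\delta(\beta)=\delta_{\mathcal I}(x)$, with $\delta(0)=\infty$.

**Definition 1.** $\mathcal C_0$ is the class of $\beta$ with $k^*\le K$ and $\delta(\beta)>0$.

In words, $\beta$ is the unique sparsest solution of $Xb=X\beta$. This holds whenever $\operatorname{spark}(X)>2k^*$. Note that if $\delta_{\mathcal J}(v)>0$, then $v=Xb$ for some $b\in\mathcal C_0$ with support exactly $\mathcal J$.

Call $\mathcal J$ *proper* if $\delta_{\mathcal J}\not\equiv0$. The zero set of $\delta_{\mathcal J}$ is a finite union of subspaces. Hence $\delta_{\mathcal J}>0$ almost everywhere on $V_{\mathcal J}$ when $\mathcal J$ is proper.

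If $\mathcal J$ is not proper, then $V_{\mathcal J}\subseteq V_{\mathcal L}$ for one of the sets $\mathcal L$ above, and $\mathcal L\cup\{j\}$ is dependent for $j\in\mathcal J\setminus\mathcal L$. So $\mathcal J$ is proper if $\operatorname{spark}(X)>|\mathcal J|+1$. In particular, if $\operatorname{spark}(X)=n+1$ and $K=n-1$, then $\mathcal C_0$ contains almost every vector on each support of size at most $n-1$.

**Definition 2.** For $\beta\in\mathcal C_0$, let
$$\mathcal H(\beta)=\{\mathcal J\text{ proper}:\ k^*<|\mathcal J|\le K,\ x\in V_{\mathcal J}\}.$$
We call $\beta$ *extendable* if $\mathcal H(\beta)\neq\emptyset$.

For example, $\beta\in\mathcal C_0$ is extendable if $k^*<K$ and $\operatorname{spark}(X)>k^*+2$.

**Definition 3.** A *margin* with constant $\Lambda\geq1$ is a family of $\Lambda$-Lipschitz functions $\mu_{\mathcal J}$ on $V_{\mathcal J}$, $\mathcal J\ne\emptyset$, such that $\delta_{\mathcal J}/\Lambda\le\mu_{\mathcal J}\le\Lambda\delta_{\mathcal J}$. Put $\mu(\beta)=\mu_{\mathcal I}(x)$, with $\mu(0)=\infty$.

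The separation itself is a margin for every $X$. A second choice is the smallest least squares coefficient,
$$c_{\mathcal J}(v)=\min_{j\in\mathcal J}|(X_{\mathcal J}^\dagger v)_j|,$$
with $c_{\mathcal J}=0$ if $X_{\mathcal J}$ is rank deficient.

If $\operatorname{spark}(X)>2K$, then $c$ is a margin and $c(\beta)=\beta_{\min}$. To see this, let $1/\Lambda$ be the least singular value among submatrices with at most $2K$ columns. Then $c_{\mathcal J}$ is $\Lambda$-Lipschitz. Deleting one column gives $\delta_{\mathcal J}\le c_{\mathcal J}$. Every competing $\mathcal L$ misses an index of $\mathcal J$, which gives $\delta_{\mathcal J}\ge c_{\mathcal J}/\Lambda$.

### B. Gaussian inequalities

Markov's inequality for $e^{\|z\|^2/4}$ and the bound $\gamma_d\le(2\pi)^{-d/2}$ give
$$\mathbb P(\|z\|\ge R)\le2^{n/2}e^{-R^2/4},\qquad \mathbb P(\chi_d<s)\le\kappa_ds^d. \tag{1}$$
By the Neyman–Pearson lemma, a decision made with probability at least $\alpha$ under $\mathcal N(v,\sigma^2I_n)$ is made under $\mathcal N(x,\sigma^2I_n)$ with probability at least
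$$Q\big(Q^{-1}(\alpha)+\|v-x\|/\sigma\big). \tag{2}$$

**Lemma 1.** Let $u\sim\mathcal N(0,I_m)$ and $m,d\ge1$. If $h\ge0$ is $\lambda$-Lipschitz and $h(0)=0$, then
$$\mathbb E\big[h(u)^{d+1}\|u\|\big]\le(m+d)\lambda\,\mathbb E\big[h(u)^d\big].$$

*Proof.* Fix a unit vector $e$ and put $g(s)=h(se)$. Then $g(s)\le\lambda s$, and $g'\le\lambda$ almost everywhere. Integration by parts gives
$$\int_0^\infty g^{d+1}s^{m}e^{-s^2/2}ds=\int_0^\infty (g^{d+1}s^{m-1})'e^{-s^2/2}ds\le(m+d)\lambda\int_0^\infty g^ds^{m-1}e^{-s^2/2}ds .$$
Now integrate over $e$. ∎

### C. Rates and resolution

A function $\rho:(0,1)\to(0,1)$ is *subexponential* if $\sigma^2\log\rho(\sigma)\to0$ as $\sigma\to0$.

A *profile* is a strictly increasing $C^1$ function $\varphi$ on $[0,\infty)$, of at most polynomial growth, with $\varphi(0)=\varphi'(0)=0$. We write $\ell(t)=\max_{[0,t]}\varphi'$, so $\ell(t)\to0$ as $t\to0$.

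**Definition 4.** Fix a margin $\mu$, a profile $\varphi$ and $\varepsilon\in(0,1)$. An SSP has *resolution* $(\varphi,\varepsilon)$ if, for every $B<\infty$,
$$\limsup_{\sigma\to0}\ \sup\{PE(\beta,\sigma):\ \beta\in\mathcal C_0,\ \|X\beta\|\le B,\ \mu(\beta)\ge\varphi^{-1}(\sigma)\}\le\varepsilon .$$

For $\mu=c$ and $\varphi(t)=t^{1/\theta}$ with $0<\theta<1$, this asks for error at most $\varepsilon+o(1)$ on signals with $\beta_{\min}\ge\sigma^\theta$.

## III. High SNR consistency of RMT

A *path* is a sequence of sets $\mathcal J_0,\dots,\mathcal J_K$, computed from $y$ and $X$, with $|\mathcal J_m|=m$ and $r_{\mathcal J_m}$ nonincreasing in $m$. It is *stable at* $\beta$ if $\mathcal J_{k^*}=\mathcal I$ whenever $\|w\|$ is small enough. It is *uniformly stable* if, for some $a>0$, this holds for all $\beta\in\mathcal C_0$ and all $\|w\|<a\delta(\beta)$.

The *best subset path* takes $\mathcal J_m\in\arg\min_{|\mathcal J|=m}r_{\mathcal J}$. It is uniformly stable for every $X$. Indeed, if $\|w\|<\delta(\beta)/2$, every other set $\mathcal L$ of size $k^*$ satisfies
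$$r_{\mathcal I}\le\|w\|<\delta(\beta)-\|w\|\le r_{\mathcal L}.$$

Fix a path, a margin $\mu$, a profile $\varphi$ and $\varepsilon\in(0,1)$. Define $q_d$ by $\mathbb P(\chi_d>q_d)=\varepsilon$.

**RMT.** Call a nonempty set $\mathcal J$ *accepted* if
$$r_{\mathcal J}<q_{n-|\mathcal J|}\ \varphi\big(\mu_{\mathcal J}(P_{\mathcal J}y)\big). \tag{3}$$
The empty set is always accepted. Output the largest accepted set on the path.

With $\mu=c$, the rule accepts a model when its residual is much smaller than its smallest fitted coefficient.

### A. Sufficient conditions

**Theorem 1.** Let $\beta\in\mathcal C_0$ and let the path be stable at $\beta$.

(a) RMT is high SNR consistent at $\beta$ for every profile.

(b) For every subexponential $\rho$ there is a profile, depending only on $\rho$, for which $PE(\beta,\sigma)=o(\rho(\sigma))$.

In particular, on the best subset path both conclusions hold for every $X$ and every $\beta\in\mathcal C_0$.

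The proof rests on the following bound. Let $\mathcal O$ be the event that $\mathcal J_{k^*}=\mathcal I$ and some $\mathcal J_m$ with $m>k^*$ is accepted.

**Lemma 2.** If $\mathcal J_{k^*}=\mathcal I$, then every $\mathcal J=\mathcal J_m$ with $m>k^*$ satisfies
$$\operatorname{dist}(x,V_{\mathcal J})\le2\|w\|,\qquad\mu_{\mathcal J}(P_{\mathcal J}y)\le2\Lambda\|w\|. \tag{4}$$
Moreover, there is $C=C(n,p,\varepsilon)$ such that for all $\beta$ and all $\sigma,t>0$,
$$\mathbb P(\mathcal O,\ \|w\|\le t)\le C\varphi(2\Lambda t)/\sigma. \tag{5}$$

*Proof.* We have $\|P_{\mathcal J}y-x\|\le r_{\mathcal J}+\|w\|\le r_{\mathcal I}+\|w\|\le2\|w\|$. Since $x\in V_{\mathcal I}$ and $|\mathcal I|<|\mathcal J|$, we also have $\delta_{\mathcal J}(P_{\mathcal J}y)\le\|P_{\mathcal J}y-x\|$. This gives (4).

On the event in (5), some $\mathcal J$ with $|\mathcal J|\le n-1$ therefore has $r_{\mathcal J}<q_n\varphi(2\Lambda t)$. For fixed $\mathcal J$, choose a unit vector $e\perp V_{\mathcal J}$. Then $r_{\mathcal J}\ge|e^Ty|$, and $e^Ty$ has density at most $1/(\sigma\sqrt{2\pi})$. A union bound over $\mathcal J$ gives (5). ∎

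*Proof of Theorem 1.* If $k^*\ge1$ and $w\to0$, then $r_{\mathcal I}\to0$, while the threshold in (3) tends to $q_{n-k^*}\varphi(\mu(\beta))>0$. Thus there is $t_0>0$ such that $\|w\|\le t_0$ implies that $\mathcal J_{k^*}=\mathcal I$ and that $\mathcal I$ is accepted. This also holds if $k^*=0$. By (1) and (5), for $t\le t_0$,
$$PE(\beta,\sigma)\le2^{n/2}e^{-t^2/(4\sigma^2)}+C\varphi(2\Lambda t)/\sigma. \tag{6}$$
For (a), take $t=R\sigma$, use $\varphi'(0)=0$, and let $\sigma\to0$ and then $R\to\infty$.

For (b), we may assume $\rho\le1/e$. Put $u(\sigma)=\sigma\sqrt{\log(1/\rho(\sigma))}$, which tends to zero. Choose $\sigma_0$ with $u\le1$ on $(0,\sigma_0]$ and define
$$G(s)=\inf\Big(\{\sigma^2\rho(\sigma):\ \sigma\le\sigma_0,\ u(\sigma)^{1/4}\ge s\}\cup\{1\}\Big).$$
The function $G$ is nondecreasing. For $s>0$, the values of $\sigma$ in the infimum are bounded away from zero and satisfy $\rho(\sigma)\ge e^{-1/\sigma^2}$. Hence $G(s)>0$. It follows that
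$$\varphi(t)=\int_0^t(t-s)G(s)\,ds$$
is a profile, and $\varphi(t)\le G(t)$ for $t\le1$.

Take $t=u(\sigma)^{1/2}$ in (6). The first term equals $2^{n/2}\rho^{1/(4u)}$, which is $o(\rho)$. For small $\sigma$ we have $2\Lambda t\le u^{1/4}$, so the second term is at most $CG(u^{1/4})/\sigma\le C\sigma\rho$. ∎

*Remark 1.* For the explicit profile $\varphi(t)=\exp(-t^{-a})$ with $a>0$, taking $t=\sigma^{2/(a+2)}$ in (6) gives $PE\le\exp(-a'\sigma^{-2a/(a+2)})$ for some $a'>0$ and all small $\sigma$.

*Remark 2.* Part (a) holds whenever $z$ has a density, Gaussian or not. With $t=R\sigma$, the event in (5) confines $z$ to finitely many slabs of vanishing width inside a fixed ball.

### B. Necessary conditions

Say that an SSP *covers* a proper set $\mathcal J$ if it is high SNR consistent at every vector of $\mathcal C_0$ with support $\mathcal J$.

**Theorem 2.** For every SSP, oblivious or not, there is a subexponential $\rho$ with the following property. If $\beta\in\mathcal C_0$ and $\mathcal H(\beta)$ contains a covered set, then $PE(\beta,\sigma)\ge\rho(\sigma)$ for all small $\sigma$.

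*Proof.* For each $i\ge1$ and each covered $\mathcal J$, choose a finite set $D_{i,\mathcal J}\subset\{\delta_{\mathcal J}>0\}$ that comes within $1/i$ of every point of $V_{\mathcal J}$ of norm at most $i$.

By consistency, there are $\sigma_i$ strictly decreasing to zero such that, for $\sigma\le\sigma_i$, the SSP outputs $\mathcal J$ with probability at least $1/2$ whenever the mean of $y$ lies in $D_{i,\mathcal J}$. Set $\rho(\sigma)=Q(1/(i\sigma))$ on $(\sigma_{i+1},\sigma_i]$. Since $Q(s)e^{s^2}$ is bounded below on $s\geq0$, $\rho$ is subexponential.

Let $\mathcal J\in\mathcal H(\beta)$ be covered, and let $i\ge\|x\|$. Some $v\in D_{i,\mathcal J}$ lies within $1/i$ of $x$. By (2), for $\sigma\in(\sigma_{i+1},\sigma_i]$ the SSP outputs $\mathcal J\ne\mathcal I$ under $\beta$ with probability at least $\rho(\sigma)$. ∎

Theorems 1 and 2 together give the following.

**Corollary 1.** Suppose $\mathcal C_0$ contains an extendable vector, and let $\rho:(0,1)\to(0,1)$.

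(a) Some SSP is consistent with $PE=O(\rho)$ at every $\beta\in\mathcal C_0$ if and only if $\rho$ is subexponential. The SSP can then be chosen oblivious.

(b) For every SSP $A$ that is consistent on $\mathcal C_0$, there is one RMT rule with $PE_{\rm RMT}/PE_A\to0$ at every extendable $\beta$.

*Remark 3.* If $\operatorname{spark}(X)>2K$, part (b) applies to $l_0$-penalty with any $\Gamma_0$ allowed by [1, Theorem 1], at every $\beta$ with $k^*<K$. By Theorem 2, the same comparison holds for the SSPs of [4], [5], [7], [8] wherever they cover a larger support. The comparison is asymptotic, and it does not keep the sensitivity to weak coefficients fixed. The next section does.

## IV. The exact error probability at a given resolution

For $\mathcal J\in\mathcal H(\beta)$ and $d=n-|\mathcal J|$, define
$$\Psi_{\mathcal J}(\sigma)=\kappa_d\Big(\frac{q_d}{\sigma}\Big)^{d}\,\mathbb E\Big[\varphi\big(\mu_{\mathcal J}(x+\sigma P_{\mathcal J}z)\big)^d\Big],\qquad
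\Psi(\beta,\sigma)=\sum_{\mathcal J\in\mathcal H(\beta)}\Psi_{\mathcal J}(\sigma).$$
We show that $\Psi$ is asymptotically the smallest error probability of an oblivious SSP with resolution $(\varphi,\varepsilon)$.

**Lemma 3.** For $\mathcal J\in\mathcal H(\beta)$ and every $a>0$, $e^{-a/\sigma^2}=o(\Psi_{\mathcal J}(\sigma))$.

*Proof.* The set $\{\mu_{\mathcal J}>0\}$ is open and dense in $V_{\mathcal J}$. It therefore contains a closed ball of positive radius lying within distance $\sqrt a$ of $x$. Restricting the expectation to this ball bounds $\Psi_{\mathcal J}$ below by a positive constant times $e^{-a/(2\sigma^2)}$, for $\sigma\le1$. ∎

### A. Achievability

**Theorem 3.** RMT on a uniformly stable path has resolution $(\varphi,\varepsilon)$, even with $B=\infty$. At every extendable $\beta$,
$$PE(\beta,\sigma)\le(1+o(1))\,\Psi(\beta,\sigma).$$
At every other $\beta\in\mathcal C_0$, $PE=O(e^{-a/\sigma^2})$ for some $a>0$.

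*Proof.* Let $\tau=\varphi^{-1}(\sigma)$, so that $\sigma/\tau\le\ell(\tau)\to0$. Fix $R$, and suppose that $\mu(\beta)\ge\tau$ and $\|z\|\le R$. Since $\delta(\beta)\ge\tau/\Lambda$, we have $\mathcal J_{k^*}=\mathcal I$ once $\sigma$ is small, uniformly in $\beta$. If $k^*\ge1$, we also have
$$\varphi\big(\mu_{\mathcal I}(P_{\mathcal I}y)\big)\ge\varphi(\tau-\Lambda R\sigma)\ge\sigma\big(1-\Lambda R\,\ell(\tau)\big).$$
Now $r_{\mathcal I}\sim\sigma\chi_{n-k^*}$. Together with (5), this gives
$$PE\le\mathbb P(\|z\|>R)+\max_{1\le d\le n}\mathbb P\big(\chi_d\ge q_d(1-\Lambda R\,\ell(\tau))\big)+C\varphi(2\Lambda R\sigma)/\sigma .$$
The right side does not depend on $\beta$ and tends to $\mathbb P(\|z\|>R)+\varepsilon$. Letting $R\to\infty$ proves the resolution claim.

Next fix $\beta\in\mathcal C_0$. Decrease $t_0$ from the proof of Theorem 1 until $2t_0$ is below every nonzero value of $\operatorname{dist}(x,V_{\mathcal J})$. If $\|w\|\le t_0$ and RMT errs, then by (4) it accepts some $\mathcal J$ with $|\mathcal J|>k^*$ and $x\in V_{\mathcal J}$. Acceptance forces $\mathcal J$ to be proper, so $\mathcal J\in\mathcal H(\beta)$.

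For such a set, $r_{\mathcal J}\sim\sigma\chi_{n-|\mathcal J|}$ is independent of $P_{\mathcal J}y=x+\sigma P_{\mathcal J}z$. By (1), $\mathcal J$ is accepted with probability at most $\Psi_{\mathcal J}$. Hence
$$PE\le\Psi+2^{n/2}e^{-t_0^2/(4\sigma^2)}.$$
If $\beta$ is extendable, Lemma 3 absorbs the last term. Otherwise $\Psi=0$. ∎

### B. Converse

**Theorem 4.** Every oblivious SSP with resolution $(\varphi,\varepsilon)$ satisfies, at every extendable $\beta$,
$$PE(\beta,\sigma)\ge(1-o(1))\,\Psi(\beta,\sigma).$$
Consequently, RMT on a uniformly stable path has $PE\sim\Psi$ and is asymptotically optimal at all extendable $\beta$ simultaneously.

The idea is that an oblivious SSP uses the same decision regions at every noise level. To resolve $\mathcal J$ at noise levels far below $\sigma$, its region for $\mathcal J$ must occupy a definite volume near $V_{\mathcal J}$. At noise level $\sigma$, that volume produces errors.

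*Proof.* Fix $\mathcal J\in\mathcal H(\beta)$ and put $m=|\mathcal J|$, $d=n-m$ and $q=q_d$. Let $\psi(y)$ be the probability that the SSP outputs $\mathcal J$ given $y$. It does not depend on $\sigma$. Distinct outputs are disjoint events, so it suffices to prove that
$$\pi_{\mathcal J}:=\mathbb E\,\psi(x+\sigma z)\ge(1-o(1))\Psi_{\mathcal J}.$$

Identify $V_{\mathcal J}$ with $\mathbb R^m$ and $V_{\mathcal J}^\perp$ with $\mathbb R^d$. Let $\gamma_*=(2\pi)^{-d/2}e^{-q^2/2}$. Choose the following constants in order, independently of $\sigma$.

- Choose $\eta>0$ with $A_\eta:=\omega_dq^d-2\eta/\gamma_*>0$.
- Choose $R$ with $\mathbb P(\chi_m>R)+\mathbb P(\chi_d>R)\le\eta$.
- Choose $t\in(0,1]$ so that $\lambda:=\Lambda\ell(t)<1/(2nR)$, and so that the supremum in Definition 4, with $B=\|x\|+1$, is at most $\varepsilon+\eta$ at all noise levels up to $\varphi(t)$. Every sufficiently small $t$ qualifies.

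Put $f(\cdot)=\psi(x+\sigma\,\cdot)$, so that $\pi_{\mathcal J}=\int f\gamma_n$. For $u\in V_{\mathcal J}$, define
$$H(u)=\frac{\varphi(\mu_{\mathcal J}(x+\sigma u))}{\sigma},\qquad h(u)=\min\Big\{H(u),\frac{\varphi(t)}\sigma\Big\}.$$
The function $h$ is $\lambda$-Lipschitz. Since $\mu_{\mathcal J}(x)=0$, we have $h(0)=0$, and $h=H$ on $\|u\|\le t/(\Lambda\sigma)$. Let
$$U=\{u\in V_{\mathcal J}:\ \|u\|\le t/(\Lambda\sigma),\ h(u)>0\}.$$

For $u\in U$, we have $x+\sigma u=Xb$ with $b\in\mathcal C_0$ and $\operatorname{supp}(b)=\mathcal J$. Also $\varphi(\mu(b))=\sigma h(u)\le\varphi(t)$. The resolution property, applied to $b$ at noise level $\sigma h(u)$, gives
$$\mathbb E f(u+h(u)z)\ge1-\varepsilon-\eta. \tag{7}$$

**Step 1: resolution forces volume.** For $u\in U$ and $\zeta\in V_{\mathcal J}^\perp$, let
$$g_u(\zeta)=\mathbf 1\{\|\zeta\|\le R\}\int_{\xi\in V_{\mathcal J},\,\|\xi\|\le R}f\big(u+h(u)\xi+h(u)\zeta\big)\gamma_m(\xi)\,d\xi .$$
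Then $0\le g_u\le1$, and $\int g_u\gamma_d\ge1-\varepsilon-2\eta$ by (7). Pointwise,
$$\big(g_u(\zeta)-\mathbf 1\{\|\zeta\|\le q\}\big)\big(\gamma_*-\gamma_d(\zeta)\big)\ge0 .$$
The ball of radius $q$ has Gaussian measure $1-\varepsilon$. Integrating therefore yields
$$\int g_u(\zeta)\,d\zeta\ge A_\eta. \tag{8}$$

**Step 2: volume forces errors.** Fix $\xi\in V_{\mathcal J}$ with $\|\xi\|\le R$. Since $R\lambda<1$, the map $T(u)=u+h(u)\xi$ is injective and Lipschitz. Its Jacobian is $1+\xi^T\nabla h\ge1-R\lambda$ almost everywhere.

In the integral $\int f\gamma_n$, substitute $T(u)$ for the $V_{\mathcal J}$ coordinate and then $h(u)\zeta$ for the orthogonal coordinate. Restricting the domain gives
$$\pi_{\mathcal J}\ge(1-R\lambda)\int_U h(u)^d\int_{\|\zeta\|\le R}f\big(T(u)+h(u)\zeta\big)\,\gamma_m(T(u))\,\gamma_d(h(u)\zeta)\,d\zeta\,du .$$
Using $h(u)\le\lambda\|u\|$ and $R\lambda<1$, we have on this domain
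$$\frac{\gamma_m(T(u))\,\gamma_d(h(u)\zeta)}{(2\pi)^{-d/2}\gamma_m(u)}\ge e^{-Rh(u)\|u\|-R^2h(u)^2}\ge e^{-2Rh(u)\|u\|}.$$
Insert this bound, multiply by $\gamma_m(\xi)$ and integrate over $\|\xi\|\le R$. By Tonelli's theorem and (8),
$$\pi_{\mathcal J}\ge(1-R\lambda)(2\pi)^{-d/2}A_\eta\int_U h(u)^d\,e^{-2Rh(u)\|u\|}\gamma_m(u)\,du. \tag{9}$$

**Step 3: removing the correction terms.** Let $u\sim\mathcal N(0,I_m)$. Use $e^{-s}\ge1-s$, then Lemma 1 with $m+d=n$, and then $h\le H$. The integral in (9) is at least
$$(1-2nR\lambda)\,\mathbb E[H(u)^d]-\mathbb E\big[H(u)^d\,\mathbf 1\{\|u\|>t/(\Lambda\sigma)\}\big].$$
By polynomial growth of $\varphi$, the last term is $O(e^{-a/\sigma^2})$ for some $a>0$. Since $\Psi_{\mathcal J}=\kappa_dq^d\,\mathbb E[H(u)^d]$, Lemma 3 shows that this term is negligible. Thus
$$\liminf_{\sigma\to0}\frac{\pi_{\mathcal J}}{\Psi_{\mathcal J}}\ge(1-R\lambda)(1-2nR\lambda)\frac{A_\eta}{\omega_dq^d}.$$
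Let $t\to0$, so that $\lambda\to0$, and then let $\eta\to0$. The right side tends to one. ∎

*Remark 4.* The condition $\varphi'(0)=0$ plays the role of $\Gamma_0\to\infty$ in [1], and it cannot be dropped. Suppose $\varphi'(0)>a>0$. Take $\mathcal J\in\mathcal H(\beta)$ and $e\in V_{\mathcal J}$ with $\delta_{\mathcal J}(e)=\Lambda$. For small $t$ we have $\mu_{\mathcal J}(x+te)\ge t$. An SSP with resolution $(\varphi,\varepsilon)$ then outputs $\mathcal J$ with probability at least $1-\varepsilon-o(1)$ at mean $x+te$ and noise level $at$. By (2), it is inconsistent at $\beta$.

### C. The price of not knowing the noise variance

**Corollary 2.** Let $\operatorname{spark}(X)>2K$, $k^*<K$, $0<\theta<1$ and $d=n-K$. Take $\mu=c$ and $\varphi(t)=t^{1/\theta}$, so that signals with $\beta_{\min}\ge\sigma^\theta$ must be resolved. The optimal error probability of oblivious SSPs is
$$\Psi(\beta,\sigma)\sim\kappa_d\,q_d^{\,d}\Bigg(\sum_{\mathcal J\supset\mathcal I,\ |\mathcal J|=K}\mathbb E\Big[\min_{j\in\mathcal J\setminus\mathcal I}|(X_{\mathcal J}^\dagger z)_j|^{d/\theta}\Big]\Bigg)\,\sigma^{d(1-\theta)/\theta}. \tag{10}$$

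*Proof.* By the spark condition, $\mathcal H(\beta)$ consists of the strict supersets of $\mathcal I$ of size at most $K$. For such a set, $c_{\mathcal J}(x+\sigma P_{\mathcal J}z)/\sigma$ is bounded by $\min_{j\in\mathcal J\setminus\mathcal I}|(X_{\mathcal J}^\dagger z)_j|$ and converges to it. By dominated convergence, $\Psi_{\mathcal J}$ is asymptotic to a positive constant times $\sigma^{(n-|\mathcal J|)(1-\theta)/\theta}$. The sets of size $K$ dominate, with the constants in (10). ∎

*Remark 5.* With $\sigma$ known, the same resolution allows a far smaller error. Use $l_0$-penalty with $\Gamma_0\sigma^2=s^2$, where $s=\sigma^\theta/(\Lambda(1+\sqrt{K+1}))$. Suppose $\beta_{\min}\ge\sigma^\theta$ and $\|w\|<s$. Then the cost of $\mathcal I$ is below $(k^*+1)s^2$. Larger sets cost at least this much, and all other sets cost at least $(\delta(\beta)-s)^2\ge(K+1)s^2$. By (1), $PE=O(\exp(-a\sigma^{2\theta-2}))$ for some $a>0$.

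Thus ignorance of $\sigma$ costs nothing in the rates of Corollary 1. At resolution $\sigma^\theta$, it turns stretched exponential decay into the polynomial decay (10).

## V. Analysis of BP and OMP based paths

The best subset path requires an exhaustive search. We now replace it by nested paths, whose residuals are automatically nonincreasing, and we use the statistic $c_{\mathcal J}$ in (3).

For the *BP path*, let $\hat b$ minimize $\|b\|_1$ subject to $Xb=XX^\dagger y$. Let $\mathcal J_m$ index the $m$ largest entries of $|\hat b|$, with ties broken in a fixed order. RMT then needs one linear program and $K$ least squares fits. For the *OMP path*, $\mathcal J_m$ consists of the first $m$ indices chosen by OMP, each chosen among those not yet selected.

Say that BP *recovers* $\beta$ if $\beta$ is the unique minimizer when $w=0$. The ERC requires $X_{\mathcal I}$ to have full column rank and $\mathrm{erc}:=\max_{j\notin\mathcal I}\|X_{\mathcal I}^\dagger X_j\|_1<1$. We use two known consequences of the ERC.

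- BP recovers $\beta$ [14].
- The first $k^*$ steps of OMP select $\mathcal I$ whenever
$$\|w\|<\beta_{\min}(1-\mathrm{erc})\,\lambda_{\min}(X_{\mathcal I}^TX_{\mathcal I})/(2\sqrt{k^*}). \tag{11}$$
This is due to [15], in the form given in [1, Section V].

**Theorem 5.** Use $c_{\mathcal J}$ in (3).

(a) For arbitrary $X$, both conclusions of Theorem 1 hold on the BP path at every $\beta$ with $k^*\le K$ that BP recovers. They hold on the OMP path at every such $\beta$ satisfying the ERC.

(b) If BP recovers every vector with at most $K$ nonzero entries, then RMT on the BP path has resolution $(\varphi,\varepsilon)$ and attains $PE\sim\Psi$ whenever $k^*<K$. The same holds on the OMP path if the ERC holds for all supports of size at most $K$.

We first prove a standard stability estimate; compare [9] and [16, Chapter 4].

**Lemma 4.** If BP recovers $\beta$, then $X_{\mathcal I}$ has full column rank and $\|\hat b-\beta\|_1\le D\|w\|$, where $D$ depends only on $X$ and $\operatorname{sign}(\beta)$.

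*Proof.* Let $F(g)=\operatorname{sign}(\beta_{\mathcal I})^Tg_{\mathcal I}+\|g_{\mathcal I^c}\|_1$. Then $\|\beta+g\|_1\ge\|\beta\|_1+F(g)$, with equality for small $g$. Uniqueness gives $F>0$ on $\ker X\setminus\{0\}$. By compactness, $F(g)\ge a\|g\|_1$ on $\ker X$ for some $a>0$. Since $F(g)+F(-g)=2\|g_{\mathcal I^c}\|_1$, no nonzero kernel vector is supported in $\mathcal I$.

Put $e=X^\dagger w$. The vector $\beta+e$ is feasible, and $g=\hat b-\beta-e$ lies in $\ker X$. Hence
$$\|\beta\|_1+a\|g\|_1\le\|\hat b-e\|_1\le\|\beta\|_1+2\|e\|_1 .$$
This gives $\|\hat b-\beta\|_1\le(1+2/a)\|X^\dagger w\|_1$. ∎

*Proof of Theorem 5.* By Lemma 4, the BP path has $\mathcal J_{k^*}=\mathcal I$ when $D\|w\|<\beta_{\min}/2$. By (11), the OMP path is stable under the ERC.

(a) Here $c$ need not be a margin, so we check the two properties of $\mu$ used to derive (6). First, $c_{\mathcal I}(P_{\mathcal I}y)\to\beta_{\min}>0$ as $w\to0$, because $X_{\mathcal I}$ has full column rank.

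Second, if $\mathcal J_{k^*}=\mathcal I$, every later set $\mathcal J$ on the path strictly contains $\mathcal I$. Either $X_{\mathcal J}$ is rank deficient and $c_{\mathcal J}=0$, or the entries of $X_{\mathcal J}^\dagger y$ outside $\mathcal I$ equal those of $X_{\mathcal J}^\dagger w$. So $c_{\mathcal J}(P_{\mathcal J}y)\le\Lambda\|w\|$, where $\Lambda$ is the largest operator norm of the matrices $X_{\mathcal J}^\dagger$. Thus (5) and (6) hold, and the rest of the proof of Theorem 1 is unchanged.

(b) Under either hypothesis, distinct $K$-sparse vectors have distinct images. Hence $\operatorname{spark}(X)>2K$ and $c$ is a margin. There are finitely many sign patterns, and $\delta(\beta)\le\beta_{\min}$, so the path is uniformly stable. Apply Theorems 3 and 4. ∎

## VI. A worked example

Consider the $32\times64$ matrix used in [1], formed from the identity and a normalized Hadamard matrix. Its coherence is $1/\sqrt{32}<1/5$, so the ERC holds for all supports of size at most $K=3$ [14]. Let $\mathcal I$ consist of two identity columns, and take $\theta=1/2$.

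For $\mathcal J=\mathcal I\cup\{j\}$, the variable $(X_{\mathcal J}^\dagger z)_j$ has variance $\|X_j-P_{\mathcal I}X_j\|^{-2}$. This is $1$ for the other 30 identity columns and $16/15$ for the 32 Hadamard columns. Hence (10) becomes
$$\Psi\sim\kappa_{29}\,q_{29}^{29}\,(57!!)\,\big(30+32\,(16/15)^{29}\big)\,\sigma^{29}.$$
No oblivious SSP that resolves coefficients of size $\sqrt\sigma$ at level $\varepsilon$ can improve either the exponent or the constant. RMT attains both with three iterations of OMP.

## VII. Conclusion

High SNR consistency needs neither the noise variance nor the spark condition. Uniqueness of the sparsest solution with $k^*<n$ suffices, and the attainable rates are exactly the subexponential ones. Once a resolution is prescribed, the smallest error probability of an oblivious SSP at an extendable signal is $(1+o(1))\Psi$. RMT attains it, in polynomial time when noiseless BP recovers all $K$-sparse vectors. These results concern a fixed matrix as $\sigma\to0$. At signals that are not extendable, the error of RMT is exponentially small, and we do not claim that its exponent is optimal.
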